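# How Many Labels Is a Known Score Shape Worth? The Limits of Contamination Factor Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

The contamination factor $\gamma$ of a dataset is its proportion of anomalies. One can estimate it by labeling random examples, or transfer it from a related domain by matching the shapes of the anomaly score distributions. Perini, Vercruyssen, and Davis (2022) introduced the second approach and gave a convergence result without a rate. We ask how much labeling it can replace.

We assume that target scores are i.i.d., that anomalies score above normal examples, that the normal scores follow a known continuous shape up to scale, and that $\gamma_0\le\gamma\le 1/4$. For every shape that is not self-similar, we turn $m$ unlabeled scores into $c\gamma_0m$ bits whose joint law is within $Ce^{-c\gamma_0^2m}$, in total variation, of that of true random labels. No smoothness is needed. The number of labels is optimal up to a constant for shapes with a positive Lipschitz density, when $m^{-1/2}\le\gamma_0\le1/8$. The error exponent is optimal up to a constant for positive analytic densities, when $\gamma_0$ is small and at least $1/\gamma_0$ labels are requested.

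When the scale is unrestricted, we also show that the smallest worst-case bias of an estimator of $\gamma\in[0,1/4]$ is $e^{-\Theta(m)}$ for every shape that is not self-similar. In the same setting, order $\log K$ examples per domain are necessary and sufficient to estimate the average contamination of $K$ domains at the pooled parametric rate.

## Introduction

An unsupervised anomaly detector ranks examples by a score, and its user must decide how many of them to flag. That decision usually rests on the *contamination factor* $\gamma$, the proportion of anomalies in the data. The direct way to learn $\gamma$ is to have an expert label $L$ random examples. This yields $L$ independent Bernoulli variables, and with them an unbiased estimate, exact confidence intervals and exact tests.

Labeling becomes expensive when a whole fleet of machines or stores is monitored. Perini, Vercruyssen, and Davis (2022) therefore proposed TRADE, which uses a source domain in place of the expert. TRADE cuts the target score distribution at the point where its lower part, after rescaling, best matches the source's normal scores. Its two guarantees concern bias. The estimate is unbiased if the threshold is correct (their Proposition 2), and its expectation tends to $\gamma$ as the target sample size $m$ grows (their Theorem 3).

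These guarantees are much weaker than what labels provide. They do not say how many labels the source replaces. They also give no rate for the bias, which is the part of the error that survives averaging over a fleet.

This paper shows that a known shape lets one *simulate the labels themselves*, and proves limits on such simulation. As in the analysis of TRADE, the source's normal score distribution is known and matches the target's exactly up to scale. We take i.i.d. target scores and $\gamma\le1/4$. Constants depend only on the shape. We prove three results.

1. **Labels (Theorem 7).** If the shape is not self-similar and $\gamma\ge\gamma_0$, then $m$ unlabeled scores simulate $c\gamma_0m$ random labels with error $Ce^{-c\gamma_0^2m}$. For positive Lipschitz densities and $\gamma_0\le1/8$, simulating $C\max(\gamma_0m,1/\gamma_0)$ labels forces error $1/4$. For positive analytic densities and small $\gamma_0$, simulating even $\lceil1/\gamma_0\rceil$ labels forces error $ce^{-C\gamma_0^2m}$.
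2. **Bias (Theorem 8).** If the shape is not self-similar, some estimator has variance $O(1/m)$ and bias $O(e^{-cm})$. If thresholds may be arbitrarily small, no estimator has worst-case bias below $14^{-m}/2$. For positive Lipschitz densities, every estimator with values in $[0,1]$, including TRADE, has worst-case bias $\Omega(1/m)$.
3. **Fleets (Theorem 9).** For a shape that is not self-similar and unrestricted thresholds, the minimax error for the average contamination of $K$ domains is of order $(Km)^{-1/2}+e^{-\Theta(m)}$.

## Related Work

One line of work estimates the contamination factor. Apart from TRADE, there are methods that query labels (Perini, Vercruyssen, and Davis 2020; Li et al. 2023) and a Bayesian method that uses none (Perini, Bürkner, and Klami 2023). In statistics, mixture proportions have been estimated with a known null distribution (Patra and Sen 2016) and with a Gaussian null whose parameters are unknown (Cai and Jin 2010). These works give estimates, bounds or posteriors. To our knowledge, none simulates labels from unlabeled data or determines the optimal bias of shape transfer.

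Another line converts one statistical experiment into another. Our error measure is the deficiency of Le Cam (1964). We use the strategy of Lou, Bresler, and Pananjady (2024), who solve such problems for location families by finding a signed kernel and then discarding its negative part. Bernoulli factories convert coins into other coins (Keane and O'Brien 1994; Nacu and Peres 2005). The closest result is due to Huber (2016): a linear factory operating at distance $\epsilon$ from the boundary needs $\Theta(1/\epsilon)$ input coins on average. Our price of $1/\gamma_0$ scores per label is the counterpart of this fact, and our lower bound on that price uses his idea that a cheaper conversion would beat an estimation bound. However, a factory starts from coins with a single unknown parameter. We start from scores with an unknown scale, an arbitrary anomaly distribution and a possibly singular shape. Extracting clean coins from them is our main task.

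Finally, bias that survives averaging over many small samples is the incidental parameter problem (Neyman and Scott 1948). For regular panel models, Beyhum et al. (2026) develop bias corrections of infinite order. Our construction needs no regular likelihood. It borrows the classical ideas of equivariance and of orthogonal estimating functions (Neyman 1959). Our exponential lower bound on the bias uses Chebyshev moment matching, as in Wu and Yang (2019).

## Preliminaries

A *shape* is a continuous distribution function $F$ on $[0,1]$ with $F(0)=0$ and $F(1)=1$. It describes the source's normal scores after rescaling, which Perini, Vercruyssen, and Davis (2022) call the $\lambda^S$cut distribution. We identify a law with its distribution function.

**Definition 1.** A *target* is a triple $(T,\lambda,\gamma)$, with $T$ a law on $[0,1]$, $\lambda\in(0,1]$ and $\gamma\in[0,1/4]$, such that
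$$T(x)=(1-\gamma)F(x/\lambda)\qquad\text{for }0\le x\le\lambda. \tag{1}$$

Scores above the threshold $\lambda$ are the anomalies, and their distribution is arbitrary. The label of a random example has law $\mathrm{Ber}(\gamma)$. Eq. 1 is Assumption 2 in the analysis of TRADE, and $1/4$ is the cap used in its experiments.

**Definition 2.** A shape is *self-similar* if there is $\sigma\in(0,1)$ with $F(\sigma)\ge3/4$ and $F(\sigma x)=F(\sigma)F(x)$ for all $x\in[0,1]$.

For such a shape, both $(F,1,0)$ and $(F,\sigma,1-F(\sigma))$ are targets, so the scores do not determine $\gamma$. On the logarithmic scale, the functional equation is the almost-lack-of-memory property of Chukova and Dimitrov (1992). Power laws $x^\alpha$ are self-similar. A shape with a positive continuous density $f$ on $[0,1]$ is self-similar only if it is uniform. Indeed, $\sigma f(\sigma x)=F(\sigma)f(x)$ gives $F(\sigma)=\sigma$ at $x=0$, and then $f(x)=f(\sigma^jx)\to f(0)$.

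**Definition 3.** For $m,L\ge1$ and $\gamma_0\in(0,1/4]$, the *simulation error* is
$$\mathcal E(m,L,\gamma_0)=\inf_{\mathcal A}\ \sup_{(T,\lambda,\gamma):\,\gamma\ge\gamma_0}\mathrm{TV}\big(\mathcal A(T^{\otimes m}),\mathrm{Ber}(\gamma)^{\otimes L}\big).$$
The infimum is over randomized maps $\mathcal A:[0,1]^m\to\{0,1\}^L$, which may depend on $F$ and $\gamma_0$.

The letters $c,C$ denote positive constants that depend only on $F$ and may change between occurrences. Besides Hoeffding's inequality, we use three standard facts.

- **DKW inequality** (Massart 1990). The empirical distribution function $P_n$ of $n$ draws from $P$ satisfies $\mathbb P(\|P_n-P\|_\infty>x)\le2e^{-2nx^2}$.
- **Poisson tails.** If $X\sim\mathrm{Poi}(\mu)$, then $\mathbb P(X\le\mu-u)\le e^{-u^2/(2\mu)}$ for $u\ge0$, and $\mathbb P(X\ge2\mu)\le e^{-\mu/3}$.
- **Products.** We have $1+\chi^2(P^{\otimes m}\|Q^{\otimes m})\le e^{m\chi^2(P\|Q)}$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

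## Simulating Labels from Shape Similarity

We solve the following problem.

**Given:** a shape $F$ that is not self-similar, a number $\gamma_0>0$, and $m$ i.i.d. scores from a target with $\gamma\ge\gamma_0$;

**Produce:** $L$ bits whose law is close to $\mathrm{Ber}(\gamma)^{\otimes L}$.

We split the scores into three batches of size $n=\lfloor m/3\rfloor$ and proceed in four steps.

1. The first batch locates the threshold roughly.
2. The second batch refines this estimate so that, outside an exponentially rare event, the *law of its error* is the same for all targets.
3. The third batch yields random signs whose mean is proportional to $1-\gamma$, up to a common random factor caused by that error. Because the factor's law is known, we can remove it.
4. We convert the clean signs into labels.

We assume throughout this section that $m$ exceeds a constant depending on $F$. Smaller $m$ are covered in the theorems by enlarging $C$. We write $\theta=\log\lambda$ and $Y_i=\log X_i$ for a score $X_i$. Let $G$ be the law of $\log Z$ for $Z\sim F$. For a normal example, $Y_i-\theta$ has law $G$.

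### Locating the Threshold Roughly

**Proposition 1.** *For each $w>0$ there are $\eta>0$, depending only on $F$ and $w$, and a statistic $\tilde\theta$ of $n$ scores such that $\mathbb P(|\tilde\theta-\theta|>w)\le2e^{-2n\eta^2}$ for every target.*

*Proof.* The function
$$d(a,a',\sigma)=\max_{x\in[0,1]}|aF(x)-a'F(\sigma x)|$$
is continuous on the compact set $[3/4,1]^2\times[0,e^{-w}]$. Suppose it vanishes at some point. Taking $x=1$ gives $F(\sigma)=a/a'\ge3/4$, so $\sigma>0$ and $F$ is self-similar. Hence $d$ has a positive minimum, which we call $4\eta$.

Let $T_n$ be the empirical distribution function. In a fixed enumeration of the rational pairs in $(0,1]\times[3/4,1]$, let $(\tilde\lambda,\tilde a)$ be the first with
$$|T_n(x)-\tilde aF(x/\tilde\lambda)|\le2\eta\quad\text{for all }x\in[0,\tilde\lambda].$$
Put $\tilde\theta=\log\tilde\lambda$, or $\tilde\theta=0$ if there is no such pair.

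Suppose $\|T_n-T\|_\infty\le\eta$. By uniform continuity of $F$, every pair close enough to $(\lambda,1-\gamma)$ with $\tilde\lambda\le\lambda$ qualifies, so a pair is selected. It satisfies
$$|(1-\gamma)F(x/\lambda)-\tilde aF(x/\tilde\lambda)|\le3\eta\quad\text{for }0\le x\le\min(\lambda,\tilde\lambda).$$
By the choice of $\eta$, this forces $\min(\lambda,\tilde\lambda)/\max(\lambda,\tilde\lambda)>e^{-w}$. The DKW inequality completes the proof. $\square$

### A Threshold Estimate Whose Error Has a Known Law

We need one test function that responds to the scale and another that is insensitive to it.

**Proposition 2.** *There are smooth functions $\phi,\psi$ with compact support in $(-\infty,0)$ such that*
$$B(t)=\int\phi(z-t)\,dG(z),\qquad A(t)=\int\psi(z-t)\,dG(z)$$
*satisfy $B(0)=0$, $B'(0)=1$, $A(0)=1$ and $A'(0)=0$.*

*Proof.* Consider the functionals $\ell_0(\phi)=\int\phi\,dG$ and $\ell_1(\phi)=-\int\phi'\,dG$ on $C_c^\infty(-\infty,0)$. The first is nonzero. If $\ell_1=\alpha\ell_0$, the distributional derivative of the measure $dG$ on $(-\infty,0)$ is $\alpha\,dG$. Then $dG$ is a multiple of $e^{\alpha z}dz$, so $F$ is a power law and is self-similar. The functionals are therefore linearly independent. Choose $\phi$ and $\psi$ on which $(\ell_0,\ell_1)$ takes the values $(0,1)$ and $(1,0)$, respectively. $\square$

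The functions $A$ and $B$ are smooth however rough $G$ is. Fix $\rho>0$ such that $\phi$ and $\psi$ vanish on $[-2\rho,\infty)$. Since $A(0)=1$, we have $G(-2\rho)>0$. Then fix $w\in(0,\rho/3]$ and $C_1>0$ such that
$$B'(t)\ge\tfrac12,\qquad A(t)>0,\qquad|\log A(t)|\le C_1t^2\qquad\text{for }|t|\le3w. \tag{2}$$
Put $V=\int|\phi'|$, $\beta=\frac38G(-2\rho)$ and $k=\lfloor\beta n\rfloor$.

Compute $\tilde\theta$ from the first batch using this $w$. For $u\in\mathbb R$, let $\Sigma(u)$ be the sum of $\phi(Y_i-u)$ over the *first $k$ examples of the second batch that satisfy $Y_i\le u-\rho$*, or over all such examples if there are fewer. Stopping at $k$ examples is what removes the dependence on $\gamma$. We locate the sign change of $\Sigma$ by
$$U=\tilde\theta-2w+\mathrm{Leb}\{u\in[\tilde\theta-2w,\tilde\theta+2w]:\Sigma(u)<0\}. \tag{3}$$

**Proposition 3.** *On an enlarged probability space there is a random variable $\tau\in[-w,w]$, independent of the third batch, such that:*

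1. *the law of $\tau$ depends only on $F$ and $n$;*
2. *$\mathbb Ee^{c_1n\tau^2}\le3/2$, where $c_1=\beta/(56V^2)$;*
3. *$\mathbb P(U\ne\theta+\tau)\le Ce^{-cn}$.*

*Proof.* Extend the second batch to an infinite i.i.d. sequence. Let $Z_1,Z_2,\dots$ be the values $Y_i-\theta$ of its normal examples, in order of appearance. They are i.i.d. with law $G$, whatever the target. For $|t|\le3w$, let $J(t)\ge k$ be the index of the $k$th term with $Z_j\le t-\rho$. Define
$$\Sigma^*(t)=\sum_{j\le J(t)}\phi(Z_j-t),\qquad\tau=-w+\mathrm{Leb}\{t\in[-w,w]:\Sigma^*(t)<0\}.$$
Since $\tau$ is a fixed function of $(Z_j)$, claim 1 holds.

Let $G_j$ be the empirical distribution function of $Z_1,\dots,Z_j$, and let $D=\sup_{j\ge k}\|G_j-G\|_\infty$. By exchangeability, $(G_j)$ is a reverse martingale. Hence $\exp(k\|G_j-G\|_\infty^2)$, $j\ge k$, is a reverse submartingale. By DKW, its term at $j=k$ has mean at most $1+\int_0^\infty e^y\,2e^{-2y}dy=3$. Doob's maximal inequality gives
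$$\mathbb P(kD^2\ge y)\le3e^{-y}. \tag{4}$$

Integration by parts gives $|\Sigma^*(t)/J(t)-B(t)|\le VD$. By Eq. 2, $B(t)$ has the sign of $t$ and $|B(t)|\ge|t|/2$. Therefore
$$\operatorname{sign}\Sigma^*(t)=\operatorname{sign}t\qquad\text{whenever }2VD<|t|\le3w. \tag{5}$$
It follows that $|\tau|\le2VD$. Using $k\ge\beta n/2$ and Eq. 4, we get claim 2:
$$\mathbb Ee^{c_1n\tau^2}\le\mathbb Ee^{kD^2/7}\le1+\tfrac17\int_0^\infty e^{y/7}\,3e^{-y}dy=\tfrac32.$$

For claim 3, consider three events:

- $|\tilde\theta-\theta|\le w$;
- $2VD<w$;
- at least $k$ of the $n$ observed examples in the second batch have $Y_i\le\theta-2\rho$.

Each fails with probability at most $Ce^{-cn}$. This follows from Proposition 1 for the first and from Eq. 4 for the second. For the third it follows from Hoeffding's inequality, since $\mathbb P(Y_i\le\theta-2\rho)\ge2\beta$.

Suppose all three events occur, and let $|t|\le3w$. Every example with $Y_i\le\theta+t-\rho$ is normal, and the first $k$ of them are observed. Terms with $Z_j>t-\rho$ contribute zero to $\Sigma^*(t)$. Thus $\Sigma(\theta+t)=\Sigma^*(t)$.

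The window in Eq. 3 contains $[\theta-w,\theta+w]$ and lies in $[\theta-3w,\theta+3w]$. By Eq. 5, $\Sigma$ is negative on the part of the window left of $\theta-w$, and positive on the part right of $\theta+w$. Hence
$$U=(\tilde\theta-2w)+\big(\theta-w-(\tilde\theta-2w)\big)+(\tau+w)=\theta+\tau.\qquad\square$$

### Removing the Effect of the Threshold Error

Let $\nu_s(y)=2^{-N}\prod_{i=1}^N(1+sy_i)$ be the law of $N$ independent signs with mean $s\in[-1,1]$. The next result removes a common random factor from the mean of a sequence of signs.

**Proposition 4.** *Let $1\le N\le n/8$, and let $H>0$ have a known law with $\mathbb Ee^{2N|\log H|}\le3/2$. Given $H$, let $\xi_1,\dots,\xi_n$ be i.i.d. signs with mean $sH$, where $|s|\le1$ and $|sH|\le1/8$ almost surely. There is a randomized map, not depending on $s$, that turns $\xi$ into $N$ signs whose law is within $e^{-n/128}$ of $\nu_s$ in total variation.*

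*Proof.* For $g:\{\pm1\}^N\to\mathbb R$, let
$$\Delta g(y)=\tfrac12\sum_{i=1}^N\big(g(y)-g(y^{(i)})\big),$$
where $y^{(i)}$ is $y$ with coordinate $i$ flipped. The operator $\Delta$ multiplies $\prod_{i\in S}y_i$ by $|S|$, so $e^{(\log H)\Delta}\nu_s=\nu_{sH}$.

Define the known operator $\mathcal M=\mathbb Ee^{(\log H)\Delta}$. In any operator norm with $\|\Delta\|\le2N$, we have
$$\|\mathcal M-I\|\le\mathbb Ee^{2N|\log H|}-1\le\tfrac12,\qquad\text{so}\qquad\|\mathcal M^{-1}-I\|\le1. \tag{6}$$
This applies to the $\ell_1$ norm, for which $\|\Delta\|\le N$. In particular $\mathcal M$ is invertible.

Let $\pi_\xi$ be the law of $N$ entries of $\xi$ drawn without replacement, and let $q_\xi=\mathcal M^{-1}\pi_\xi$. Since $\mathbb E\pi_\xi=\mathbb E\nu_{sH}=\mathcal M\nu_s$, we have
$$\mathbb Eq_\xi=\nu_s.$$
The entries of $q_\xi$ sum to one, because the entries of $\Delta g$ always sum to zero.

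Call $\xi$ *balanced* if its average lies in $[-1/4,1/4]$. We claim that $q_\xi\ge0$ for balanced $\xi$. Each sign then occurs between $3n/8$ and $5n/8$ times. So $\pi_\xi>0$, and the formula for sampling without replacement gives
$$\frac{\pi_\xi(y^{(i)})}{\pi_\xi(y)}\le\frac{5n/8}{3n/8-N}\le3.$$
Thus $\|\Delta\|\le2N$ for the norm $\|g\|=\max_y|g(y)|/\pi_\xi(y)$. In this norm, Eq. 6 gives $|q_\xi-\pi_\xi|\le\pi_\xi$ pointwise, which proves the claim.

The map draws from $q_\xi$ if $\xi$ is balanced and from $\pi_\xi$ otherwise. Its output law differs from $\nu_s$ by $\mathbb E[(\pi_\xi-q_\xi)\mathbf 1\{\xi\text{ unbalanced}\}]$. By Eq. 6, the $\ell_1$ norm of this difference is at most $\mathbb P(\xi\text{ unbalanced})$. Hoeffding's inequality, applied given $H$, bounds this probability by $2e^{-n/128}$. $\square$

Put $\kappa=1/(8\|\psi\|_\infty)$. Since $A(0)=1$, we have $\kappa\le1/8$.

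**Proposition 5.** *There are $N\ge cm$ and a randomized map from $m$ scores to $N$ signs whose output law is within $Ce^{-cm}$ of $\nu_{\kappa(1-\gamma)}$ in total variation. This holds for every target, with no lower bound on $\gamma$.*

*Proof.* For each example in the third batch, draw a sign $\xi_i$ with mean $\kappa\psi(Y_i-U)$. By Proposition 3, replacing $U$ with $\theta+\tau$ changes the joint law of these signs by at most $Ce^{-cn}$. We make this replacement.

Anomalies have $Y_i-\theta-\tau>-w$, where $\psi$ vanishes. So, given $\tau$, the signs are i.i.d. with mean $sH$, where $s=\kappa(1-\gamma)$ and $H=A(\tau)$. The law of $H$ is known, and $|sH|\le1/8$.

Take $N=\lfloor n\min(1/8,\,c_1/(2C_1))\rfloor$. Eq. 2 gives $2N|\log H|\le c_1n\tau^2$. Claim 2 of Proposition 3 now allows us to apply Proposition 4. $\square$

### From Signs to Labels

The rate of negative signs is a known background plus a multiple of $\gamma$. The next result subtracts the background, at the price of thinning the signal.

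**Proposition 6.** *Let $b>0$ and $0<t\le1/500$. There is a randomized map, depending only on $b$ and $t$, with the following property. For every $r\in[500t,1]$, it turns $X\sim\mathrm{Poi}(b(1+r))$ into a variable whose law is within $6e^{-r^2b/100}$ of $\mathrm{Poi}(tbr)$ in total variation.*

*Proof.* Define a signed kernel $q$ by
$$\sum_{y\ge0}q(y|x)z^y=\Phi_x(z):=e^{-bt(z-1)}\big(1+t(z-1)\big)^x.$$
We have $|1+v|\le\exp(\operatorname{Re}v+|v|^2/2)$ for complex $v$. Cauchy's estimate on $|z|=2$ therefore gives
$$|q(y|x)|\le2^{-y}M(x),\qquad M(x)=\exp\big(3t|x-b|+\tfrac92t^2x\big). \tag{7}$$
Also $\Phi_x(1)=1$ and $\mathbb E\Phi_X(z)=e^{tbr(z-1)}$. So $q(\cdot|x)$ sums to one and $\mathbb Eq(\cdot|X)=\mathrm{Poi}(tbr)$, where Eq. 7 justifies exchanging sum and expectation.

The map samples from the normalized positive part of $q(\cdot|X)$. Let $\eta(x)$ be the mass of the negative part. The sampling law is within $2\eta(x)$ of $q(\cdot|x)$ in $\ell_1$. Hence the total variation error is at most $\mathbb E\eta(X)$.

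*The early coefficients are positive.* Suppose $u=x-b>0$. Put $t'=t/(1-t)\in[t,2t]$ and $d=xt'-bt\ge tu$. Up to a positive factor, $\Phi_x$ equals
$$h(z)=e^{-btz}(1+t'z)^x=\sum_yh_yz^y.$$
From $(1+t'z)h'=(d-btt'z)h$ we obtain $h_0=1$, $h_1=d$ and
$$(y+1)h_{y+1}=(d-t'y)h_y-btt'h_{y-1}.$$
The inequalities $yh_y\ge\frac d2h_{y-1}>0$ hold at $y=1$. If they hold at some $y\le y_*:=u^2/(4(u+2b))$, then
$$(y+1)h_{y+1}\ge\Big(d-t'y\big(1+\tfrac{2bt}d\big)\Big)h_y\ge\Big(d-2ty\,\tfrac{u+2b}u\Big)h_y\ge\tfrac d2h_y>0.$$
By induction, $q(y|x)>0$ for all $y\le y_*$. When $u\ge rb/2$, we have $y_*\ge r^2b/40$.

*The negative mass is small.* By Eq. 7, $\eta(x)\le2M(x)$ for all $x$. If $x-b\ge rb/2$, positivity improves this to $\eta(x)\le2M(x)2^{-r^2b/40}$. The Poisson tail bound gives $\mathbb P(X-b<rb/2)\le e^{-r^2b/16}$. By Cauchy–Schwarz,
$$\mathbb E\eta(X)\le4e^{-r^2b/60}\sqrt{\mathbb EM(X)^2}.$$
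For $a=\pm6t+9t^2$ we have $|a|\le7t$ and $\mathbb Ee^{aX}\le\exp\big(b(1+r)(a+a^2)\big)$. Summing over the two signs and using $t\le r/500$ gives
$$\mathbb EM(X)^2\le2\exp(6trb+116t^2b)\le2e^{r^2b/80}.$$
The claim follows because $4\sqrt2<6$ and $\frac1{60}-\frac1{160}>\frac1{100}$. $\square$

## Theoretical Analysis

All results below rest on two assumptions.

**Assumption 1.** The shape $F$ is known, and the $m$ target scores are i.i.d. with law $T$.

**Assumption 2.** The triple $(T,\lambda,\gamma)$ is a target in the sense of Definition 1.

### How Many Labels Can Be Simulated?

Our main result is the following.

**Theorem 7.**

*(a) If $F$ is not self-similar, then for all $\gamma_0\in(0,1/4]$ and $1\le L\le c\gamma_0m$,*
$$\mathcal E(m,L,\gamma_0)\le Ce^{-c\gamma_0^2m}.$$

*(b) If $F$ has a positive Lipschitz density on $[0,1]$, then for all $\gamma_0\le1/8$ and $L\ge C\max(\gamma_0m,1/\gamma_0)$,*
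$$\mathcal E(m,L,\gamma_0)\ge\tfrac14.$$

*(c) If $F$ has a positive real-analytic density on $[0,1]$, then for all $\gamma_0\le c$ and $L\ge1$,*
$$\mathcal E(m,L,\gamma_0)\ge c\min(1,L\gamma_0)^Ce^{-C\gamma_0^2m}.$$

All three parts apply to every nonconstant positive analytic density, such as $f(x)=3/2-x$. For these shapes and small $\gamma_0\ge C/\sqrt m$, the source is worth $\Theta(\gamma_0m)$ labels. Throughout the range $1/\gamma_0\le L\le c\gamma_0m$, the best error is $e^{-\Theta(\gamma_0^2m)}$.

*Proof of (a).* By Proposition 5, at a cost of $Ce^{-cm}$ we may assume that we hold $N\ge cm$ i.i.d. signs with mean $\kappa(1-\gamma)$. Keep a $\mathrm{Poi}(N/2)$ number of them. This number exceeds $N$ with probability at most $e^{-N/6}$. Up to that error, the counts of negative and positive signs are independent Poisson variables with means $b_-(1+r_-)$ and $b_+(1+r_+)$, where
$$b_-=\frac{N(1-\kappa)}4,\quad r_-=\frac{\kappa\gamma}{1-\kappa},\qquad b_+=\frac N4,\quad r_+=\kappa(1-\gamma).$$

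We have $b_\pm\ge N/5$ and $r_\pm\in[\kappa\gamma_0,1]$. Apply Proposition 6 to each count with $t=\kappa\gamma_0/500$. Up to an error of $12e^{-\kappa^2\gamma_0^2N/500}$, the outputs are independent with laws $\mathrm{Poi}(\ell\gamma)$ and $\mathrm{Poi}(\ell(1-\gamma))$, where $\ell=\kappa^2\gamma_0N/2000$.

Write down that many ones and zeros, respectively, in uniformly random order. By Poisson splitting, the result is a string of i.i.d. $\mathrm{Ber}(\gamma)$ bits with an independent $\mathrm{Poi}(\ell)$ length. Output its first $L$ bits, padding with zeros if needed. If $L\le\ell/2$, padding occurs with probability at most $e^{-\ell/8}$. The four errors sum to at most $Ce^{-c\gamma_0^2m}$. $\square$

Both lower bounds use anomalies that continue the normal shape past its endpoint. Given a positive extension of the density $f$ beyond $1$, with primitive $F$, consider the densities
$$x\mapsto\frac{vf(vx)}{F(v)},\qquad x\in[0,1]. \tag{8}$$
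For $v\ge1$ they satisfy Eq. 1 with $\lambda=1/v$ and $\gamma=1-1/F(v)$. We index them by $\gamma$ and call them $p_\gamma$. In particular $p_0=f$.

*Proof of (b).* Extend $f$ by the constant $f(1)$. Then $v=1+\gamma/((1-\gamma)f(1))$. For $\gamma\in[0,1/4]$, the density $p_\gamma(x)$ is bounded below and Lipschitz in $\gamma$, uniformly in $x$. Hence, for some $C_2>0$,
$$\chi^2(p_{\gamma'}\|p_\gamma)\le C_2(\gamma'-\gamma)^2. \tag{9}$$

Compare the contamination factors $\gamma_0$ and $\gamma_0+d$, where $d=\min(\gamma_0,(5C_2m)^{-1/2})$. The two laws of $m$ scores are at distance at most $\frac12\sqrt{e^{1/5}-1}\le\frac14$.

With $L$ true labels, compare the number of ones to $L(\gamma_0+d/2)$. By Chebyshev's inequality, this test errs with probability at most $8\gamma_0/(Ld^2)$ under either law. So the two label laws are at distance at least $3/4$ as soon as
$$L\ge64\gamma_0/d^2=64\max(1/\gamma_0,\,5C_2\gamma_0m).$$
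A randomized map cannot increase total variation. The triangle inequality gives $2\mathcal E\ge\frac34-\frac14$. $\square$

*Proof of (c).* We continue the family to a *negative* contamination factor. There Eq. 8 is still a probability density, but the formula for a label probability becomes negative.

Extend $f$ holomorphically to a neighborhood of $[0,1]$. The map $v\mapsto1-1/F(v)$ has derivative $f(1)>0$ at $v=1$, so it is locally invertible. Thus $p_\gamma(x)$ is holomorphic in $\gamma$ on a disc around $0$. On a small enough disc:

- $\int_0^1p_\gamma=1$;
- $|p_\gamma/f-1|\le C|\gamma|$ on $[0,1]$;
- $p_\gamma$ is a positive density for real $\gamma$ of either sign.

By Cauchy–Schwarz,
$$\Big(\int_0^1|p_\gamma|\Big)^2\le\int_0^1\frac{|p_\gamma|^2}f=1+\int_0^1\frac{|p_\gamma-f|^2}f\le e^{C|\gamma|^2}. \tag{10}$$
Take $\gamma_0\le1/8$ small enough that the disc contains $\{|\gamma|\le3\gamma_0\}$.

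Consider a simulator with worst-case error $\varepsilon$. Put $J=\min(L,\lceil1/\gamma_0\rceil)$. Let $\varphi(x_1,\dots,x_m)\in[0,1]$ be the probability that its first $J$ output bits contain a one. The function
$$h(\gamma)=\int\varphi(x)\prod_{i=1}^mp_\gamma(x_i)\,dx-\big(1-(1-\gamma)^J\big)$$
is holomorphic and has three properties:

- $|h|\le\varepsilon$ on $[\gamma_0,2\gamma_0]$, by the definition of $\varepsilon$;
- $|h|\le M:=Ce^{C\gamma_0^2m}$ for $|\gamma|\le3\gamma_0$, by Eq. 10 and $J\gamma_0\le2$;
- $h(-\gamma_0)\ge(1+\gamma_0)^J-1\ge\min(1,L\gamma_0)$, because the integral is nonnegative there.

The two-constants theorem (Ransford 1995, Section 4.3) states the following. If a holomorphic function on a bounded domain is bounded by $M$, and by $\varepsilon$ on a boundary set that has harmonic measure $\omega$ at $z$, then its modulus at $z$ is at most $\varepsilon^\omega M^{1-\omega}$.

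Apply it to $z\mapsto h(\gamma_0z)$ on $\{|z|<3\}\setminus[1,2]$, with boundary set $[1,2]$ and $z=-1$. Here $\omega\in(0,1)$ is an absolute constant. We get $\min(1,L\gamma_0)\le\varepsilon^\omega M^{1-\omega}$, and solving for $\varepsilon$ proves the claim. $\square$

### How Small Can the Bias Be?

The *worst-case bias* of an estimator $\hat\gamma$ is the supremum of $|\mathbb E\hat\gamma-\gamma|$ over all targets. From here on there is no lower bound on $\gamma$.

**Theorem 8.**

*(a) If $F$ is not self-similar, some estimator has bias at most $Ce^{-cm}$ and variance at most $C/m$ on every target.*

*(b) For every shape, every estimator that is integrable under all targets has worst-case bias at least $14^{-m}/2$. This part uses targets with arbitrarily small thresholds.*

*(c) If $F$ has a positive Lipschitz density on $[0,1]$, every estimator with values in $[0,1]$ has worst-case bias at least $c/m$.*

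*Proof.* (a) Let $\bar\zeta$ be the average of the $N$ signs from Proposition 5, and put $\hat\gamma=1-\bar\zeta/\kappa$. Under $\nu_{\kappa(1-\gamma)}$ this estimator is unbiased, with variance at most $1/(\kappa^2N)$. It is bounded by $1+1/\kappa$. So passing to the actual law changes its mean and mean squared error by at most $Ce^{-cm}$.

(b) For small $\lambda$, let $Q_\lambda$ be $F$ conditioned on $(\lambda,1]$. Then $Q_\lambda\to F$ in total variation as $\lambda\to0$. Let $F_\lambda$ be the law of $\lambda Z$ for $Z\sim F$, and put
$$T_\gamma=(1-\gamma)F_\lambda+\gamma Q_\lambda.$$
For $\gamma\le1/4$, the triple $(T_\gamma,\lambda,\gamma)$ is a target. The measure $T_\gamma^{\otimes m}$ is a polynomial in $\gamma$ of degree at most $m$.

Take the nodes $g_j=(1+\cos(j\pi/m))/8\in[0,1/4]$ for $j=0,\dots,m$. Let $a_j$ be their Lagrange weights for evaluation at $\gamma=1$. Then
$$\sum_ja_jT_{g_j}^{\otimes m}=Q_\lambda^{\otimes m},\qquad\sum_ja_j=\sum_ja_jg_j=1. \tag{11}$$
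The weight $a_j$ has sign $(-1)^j$, and the Chebyshev polynomial $\mathsf T_m$ satisfies $\mathsf T_m(8g_j-1)=(-1)^j$. Therefore
$$\Lambda:=\sum_j|a_j|=\mathsf T_m(7)\le14^m.$$

If $\hat\gamma$ has worst-case bias $b$, Eq. 11 gives $|\mathbb E_{Q_\lambda}\hat\gamma-1|\le b\Lambda$. Letting $\lambda\to0$, dominated convergence gives $|\mathbb E_F\hat\gamma-1|\le b\Lambda$. But $(F,1,0)$ is a target, so $|\mathbb E_F\hat\gamma|\le b$. Hence $b\ge1/(1+\Lambda)$.

(c) Let $b\le1$ be the worst-case bias. Use the family in Eq. 9 with $\gamma_1=1/(4\sqrt m)$. Since $0\le\hat\gamma\le1$, we have $\mathbb E_{p_0}\hat\gamma^2\le\mathbb E_{p_0}\hat\gamma\le b$. Cauchy–Schwarz gives
$$\gamma_1-b\le\mathbb E_{p_{\gamma_1}}\hat\gamma\le\sqrt b\,e^{C_2/32}.$$
Thus $\gamma_1\le C\sqrt b$. $\square$

TRADE outputs a proportion, so part (c) applies to it however its threshold is computed from the scores. The estimator in part (a) can be negative.

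### How Large a Fleet Can Be Pooled?

Consider $K$ targets with the same shape and otherwise unrelated parameters. Each supplies $m$ scores, independently of the others. Let $R(K,m)$ be the minimax mean absolute error for their average contamination $\bar\gamma=K^{-1}\sum_i\gamma_i$.

**Theorem 9.** *If $F$ is not self-similar and the thresholds range over $(0,1]$, then*
$$c\Big(\frac1{\sqrt{Km}}+15^{-m}\Big)\le R(K,m)\le C\Big(\frac1{\sqrt{Km}}+e^{-cm}\Big).$$
*In particular, as $K\to\infty$, the rate $(Km)^{-1/2}$ is attainable if $m\ge C\log K$ and unattainable if $m\le\frac16\log K$.*

*Proof.* For the upper bound, average the $K$ independent estimates from Theorem 8(a).

For the lower bound, write $R=R(K,m)$. We use Le Cam's inequality: any laws $P_0,P_1$, numbers $\mu_0,\mu_1$ and statistic $S$ satisfy
$$\mathbb E_0|S-\mu_0|+\mathbb E_1|S-\mu_1|\ge|\mu_1-\mu_0|\big(1-\mathrm{TV}(P_0,P_1)\big).$$

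First give every domain the law $T_\gamma$ from the proof of Theorem 8(b), with either $\gamma=1/8$ or $\gamma=1/8+1/(8\sqrt{Km})$. The $\chi^2$ divergence per score is $1/(7Km)$, so the two laws of the data are at distance at most $1/4$. This gives
$$R\ge\frac1{22\sqrt{Km}}. \tag{12}$$

Next put $W=(1+\Lambda)/2\le14^m$, and define two priors on targets.

- The prior $\Pi_1$ picks $T_{g_j}$ with probability $\max(a_j,0)/W$.
- The prior $\Pi_0$ picks $T_{g_j}$ with probability $\max(-a_j,0)/W$, and $(F,1,0)$ with probability $1/W$.

By Eq. 11, both have total mass one, and their mean contamination factors $\mu_1,\mu_0$ differ by $1/W$. The laws they induce on $m$ scores differ by $(Q_\lambda^{\otimes m}-F^{\otimes m})/W$.

Draw the $K$ targets independently from $\Pi_i$. As $\lambda\to0$, the distance between the two laws of the whole fleet's data tends to zero. Also $\mathbb E|\bar\gamma-\mu_i|\le1/(8\sqrt K)$. Le Cam's inequality yields
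$$2R+\frac1{4\sqrt K}\ge\frac1W\ge14^{-m}.$$
By Eq. 12, the left side is at most $8\sqrt m\,R$. Hence $R\ge c\,15^{-m}$, which together with Eq. 12 proves the lower bound. $\square$

## Discussion and Conclusion

Under the assumptions above, shape transfer supports much more than an asymptotically unbiased estimate. For any shape that is not self-similar, unlabeled scores reproduce a random labeling campaign of size proportional to $\gamma_0m$, with error exponentially small in $\gamma_0^2m$. Any interval, test or posterior computed from the label bits of such a campaign can be computed from the simulated bits instead. The probability of each outcome then changes by at most the simulation error. For regular shapes, and in the ranges stated in Theorem 7, neither the number of labels nor the error exponent can be improved by more than a constant factor.

**Benefits and limitations.** The upper bounds need no density and allow any distribution of anomalies above the threshold. They do need the source shape to be known and shared exactly, and we have not determined what survives with a finite source sample or an approximate match. We also do not treat the biased target samples allowed in the analysis of TRADE.

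The simulated bits are not attached to particular examples. They replace random labeling for learning $\gamma$, but not active querying or labels used to train a detector. The lower bounds in Theorem 7 are proved only for the stated regular shapes. The exponential lower bounds in Theorems 8(b) and 9 use arbitrarily small thresholds, whereas TRADE keeps the threshold above a fixed $\delta$. Finally, the constants depend on the shape, we make no claim about running time, and we report no experiments.
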